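# A Near-Optimal Approach for Every Cross-Partitioned Average under Two-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cross-silo learning to rank, one party holds documents and another holds queries, and training rests on averages of a public function $F$ over all document–query pairs. We ask how accurately such an average can be computed under $(\varepsilon,\delta)$-differential privacy with neither encryption nor a trusted party. For every $F$ on finite domains we determine the optimal error, up to factors polylogarithmic in the dataset sizes, the domain sizes and $1/\delta$. The result holds for parties with $n\ge m\ge 2/\varepsilon$ records, $\varepsilon\le1$ and $0<\delta\le n^{-3}$. The error is governed by the best way to split $F$ into a part with small factorization norm and a remainder with small mean square and small entries. A four-message protocol attains this error, and a lower bound matches it against any number of rounds. As consequences, we obtain a criterion for when dropping encryption costs only polylogarithmic factors in accuracy, and nearly tight rates for term statistics.**

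## I. Introduction

Wang, Tong, Shi and Xu [1] observed that the data of federated learning to rank are *cross-partitioned*. A training instance is a pair of a document and a query, and the two may belong to different silos. To avoid the cost of encryption, they build features from noisy sketches.

This design raises a basic question: how much accuracy is lost by giving up encryption? Consider the average of a public function $F(x,y)$ over one silo's documents $x$ and another silo's queries $y$. It could be a mean feature value, a ranking loss or one coordinate of a gradient. With secure computation, the silos can imitate a trusted curator [2]. Without it, known methods give two kinds of bounds. One depends on the factorization norm of $F$ [10], and the other decays like the inverse square root of the data size [11]. To our knowledge, no earlier result determines the best error for a given $F$.

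We determine it for every $F$. Our contributions are as follows.

- We define a matrix quantity $\Lambda(F)$ and prove that it equals the optimal error up to polylogarithmic factors, in the parameter range stated in the abstract (Theorem 1).
- We give a four-message protocol with error $\tilde O(\Lambda(F))$. For each $F$, further interaction therefore gains at most polylogarithmic factors.
- We prove the matching lower bound for protocols with unlimited rounds, communication and computation. It loses only $\log^2(\varepsilon n)$, whatever the domain sizes.
- We identify the functions for which a curator's accuracy is attainable up to polylogarithmic factors. For term presence in documents of $L\le(\varepsilon n)^2$ terms, with $n$ records per party, the optimal error is $\tilde\Theta\big(1/(\varepsilon n)+\sqrt L/(\varepsilon n)^{3/2}\big)$. A one-shot Gaussian sketch gives $\tilde O(\sqrt L/(\varepsilon n))$.

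Sec. II discusses earlier work and Sec. III states the problem and the main theorem. Sec. IV presents the protocol and Sec. V the lower bound. Sec. VI evaluates the bound on concrete functions, and Sec. VII concludes.

## II. Related Work

**Two-Party Differential Privacy.** McGregor et al. [3] separated two-party protocols from a trusted curator using inner products, and Chen et al. [4] obtained a nearly linear gap under approximate privacy. Haitner et al. [5] showed that beating the inner product bound implies key agreement. Haghifam et al. [6] bound the cost of privately testing whether two datasets fit one threshold or halfspace. These results concern particular functions.

**Pairwise Statistics.** The closest work is by Ghazi et al. [7], who study pairwise averages in the local model. They characterize the error of *non-interactive* protocols by an approximate factorization norm. For large datasets they also give an interactive protocol, which first estimates one factor by the projection mechanism and then corrects the residual. Steps 2–4 of our protocol adapt that idea. Gopalan et al. [8] use a related debiasing identity to bound the communication needed for cross-party averages, without privacy. Sinh and Ramon [23] compute private U-statistics with secure computation.

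**Private Query Release.** Matrix norms characterize the error of a curator on linear queries [9], [10], and the projection mechanism comes from [9]. Our Step 1 is a form of private multiplicative weights [11]. For a fixed query family, relative-error guarantees are known [12], and variance-adaptive updates appear in [16]. Our queries change with the current hypothesis, so we give a direct analysis. It charges privacy to each record separately, an idea from [13]–[15].

**Lower Bound Techniques.** Lemma 4 is a private counterpart of the interactive bound for detecting weak correlations of Hadar et al. [17], with a different proof. Hiding records among independent ones recalls the privacy blanket of [18]. Our hard inputs use moment matching in the manner of [19].

## III. Problem Statement

### A. Cross-Partitioned Setting

Let $X$ and $Y$ be finite sets of possible documents and queries, and let $F:X\times Y\to\mathbb R$ be a public *kernel*. Each set contains a null record on which $F$ vanishes, so that datasets can be padded.

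The *owner* holds a multiset of $n$ documents with empirical distribution $p$. The *querier* holds a multiset of $m$ queries with empirical distribution $q$. They want
$$U=p^{\top}Fq=\frac1{nm}\sum_{i,j}F(x_i,y_j).$$

The parties are honest but curious and computationally unbounded. They may use public and private randomness and any number of rounds. The transcript $\pi$ includes the public randomness and determines the output. We write probabilities for discrete transcripts; for real-valued messages, read them as densities.

**Definition 1** (Two-party privacy [3]). *A protocol is $(\varepsilon,\delta)$-DP if replacing one record of either party changes the law of the transcript from $P$ to some $P'$ with $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.*

This protects whole documents and whole queries. Let $\alpha(F)$ be the infimum of all $\alpha$ such that some $(\varepsilon,\delta)$-DP protocol estimates $U$ within $\alpha$, with probability at least $0.99$, on every input.

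By symmetry assume $n\ge m$, and put
$$N=\varepsilon n,\qquad M=\varepsilon m,\qquad \mathcal L=\ln(n|X||Y|/\delta).$$
The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\mathcal L$. The letters $c$ and $C$ denote absolute constants. A trusted curator has error $O(\|F\|_\infty/M)$ by the Laplace mechanism.

### B. The Splitting Norm

The factorization norm $\gamma_2(G)$ is the least value of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over Euclidean vectors with $G(x,y)=\langle a_x,b_y\rangle$. For distributions $\mu$ on $X$ and $\nu$ on $Y$, write $\|R\|_{\mu,\nu}=(\mathbb E_{\mu\times\nu}R^2)^{1/2}$.

**Definition 2** (Splitting norm). *Let*
$$\kappa(F)=\max_{\mu,\nu}\ \min_{F=G+R}\ \max\left\{\frac{\gamma_2(G)}{N\sqrt M},\ \frac{\|R\|_{\mu,\nu}}{\sqrt N},\ \frac{\|R\|_\infty}{N}\right\},\qquad \Lambda(F)=\kappa(F)+\frac{\|F\|_\infty}{M}.$$

**Theorem 1.** *Let $0<\varepsilon\le1$, $n\ge m\ge2/\varepsilon$ and $0<\delta\le n^{-3}$. For every kernel $F$,*
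$$\frac{c\,\Lambda(F)}{\ln^2N}\ \le\ \alpha(F)\ \le\ C\mathcal L^2\,\Lambda(F).$$
*The upper bound is attained with four messages.*

Theorems 2 and 3 below prove the upper bound, and Theorem 4 proves the lower bound. Throughout we assume $F\ne0$ and abbreviate $\kappa=\kappa(F)$ and $\Lambda=\Lambda(F)$.

## IV. A Four-Message Protocol

The protocol estimates $G$ with a sketch and $R$ with a synthetic distribution. The right split depends on the data, so the owner must find it privately.

### A. Preliminaries

Write $\mu(g)$ for the mean of $g$ under $\mu$. We use basic composition and two standard mechanisms [20]. For a statistic of sensitivity $\Delta$, Laplace noise of scale $\Delta/\varepsilon$ gives $(\varepsilon,0)$-DP. For Euclidean sensitivity $\Delta$ and $\varepsilon<1$, Gaussian noise of standard deviation $C\Delta\sqrt{\ln(2/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-DP.

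**Lemma 1.** *For every $\mu$ there is a split $F=G+R$, with $G(x,y)=\langle a_x,b_y\rangle$, such that for all $x$ and $y$,*
$$\|a_x\|\le\Lambda N\sqrt M,\qquad\|b_y\|\le1,\qquad|R(x,y)|\le\Lambda N,\qquad\mu(R(\cdot,y)^2)\le\Lambda^2N.$$

*Proof.* The matrices $R$ with $\|R\|_\infty\le\Lambda N$ and $\gamma_2(F-R)\le\Lambda N\sqrt M$ form a compact convex set. The function $\|R\|_{\mu,\nu}^2$ is convex in $R$ and linear in $\nu$. By Definition 2, its max–min value is at most $\Lambda^2N$. The minimax theorem gives one $R$ that works for all $\nu$, including point masses. □

Fix one such split publicly for each $\mu$.

### B. Method

Set
$$t_0=\lfloor N\ln|X|\rfloor+1,\quad k=5\ln|X|+4,\quad\eta=\frac1{24(k+\ln(3/\delta))},\quad\tau=\frac{\ln(2000|Y|t_0)}{\eta}.$$
Note that $\tau=O(\mathcal L^2)$.

**Algorithm 1: Split Selection (owner)**

1. Set $w(x)=w'(x)=1$ for all $x$.
2. Repeat the following at most $t_0$ times.
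   - Let $\mu\propto w$ and $\mu'\propto w'$. Take the split $(G,R)$ of Lemma 1 for $(\mu+\mu')/2$.
   - Go through the $2|Y|$ tests $g=\pm R(\cdot,y)/(\Lambda N)$ in a fixed order. For each test, compute $c_g=N(p-\mu)(g)$ and draw a bit that is 1 with probability $1/(1+e^{-\eta(c_g-\tau-3)})$.
   - At the first 1, set $w\leftarrow we^{g}$ and $w'\leftarrow w'e^{g^2}$, and start the next iteration. If all bits are 0, stop.

The bits determine the last $\mu$, the last split and its vectors $a_x,b_y$. The second weight $w'$ serves only to limit how often any one record matters.

The protocol has four steps, with one message each.

- **Step 1: Split Selection.** The owner runs Algorithm 1 and sends the bits.
- **Step 2: Query Summary.** The querier computes $z=q(b)+\xi$, where $\xi$ is Gaussian with standard deviation $C\sqrt{\mathcal L}/M$ per coordinate. It sends a distribution $\nu$ on $Y$ that minimizes $\|\nu(b)-z\|$.
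- **Step 3: Document Sketch.** The owner sends $z'=p(a)+\xi'$, where $\xi'$ is Gaussian with standard deviation $C\Lambda\sqrt{M\mathcal L}$ per coordinate. It also sends $u=p^\top F\nu+\mathrm{Lap}(6\|F\|_\infty/N)$.
- **Step 4: Correction.** Define the public function $\psi(y)=\mu(F(\cdot,y))+\langle z'-\mu(a),b_y\rangle$. The querier announces
$$\hat U=u+(q-\nu)(\psi)+\mathrm{Lap}(4\|\psi\|_\infty/M).$$

### C. Theoretical Analysis on Privacy and Accuracy

By Lemma 1, every test in Algorithm 1 satisfies
$$|g|\le1,\qquad\mu(g^2)\le2/N,\qquad\mu'(g^2)\le2/N.\tag{1}$$

**Theorem 2.** *The protocol is $(\varepsilon,\delta)$-DP.*

*Proof.* An update multiplies $\sum_xw'(x)$ by $\mu'(e^{g^2})\le1+4/N$. So in every run, and for every $x\in X$,
$$\sum_{\text{updates}}g(x)^2=\ln w'(x)\le\ln|X|+4t_0/N\le k.\tag{2}$$

Replace a document $x$ by $x'$. Fix the past bits and consider the next test $g$. Let $d=(g(x')-g(x))/2$, so that $|d|\le1$. The replacement shifts the log-odds of the bit by $r=2\eta\varepsilon d$.

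Let $\phi$ be the probability of a 1 before the replacement. The privacy loss of the bit $\chi$ is
$$I=\ln(1+\phi(e^r-1))-r\chi.$$
Put $\lambda=1/(8\eta\varepsilon)\ge1$ and $v=\lambda r=d/4$. Then
$$\mathbb E\,e^{\lambda I-d^2\chi}\le\exp\Big(\phi\big[\lambda(e^r-1)+e^{-v-d^2}-1\big]\Big).$$
We have $\lambda(e^r-1)\le v+v^2$. We also have $e^{-v-d^2}\le e^{-v}(1-d^2/2)\le1-v+v^2-3d^2/8$. The bracket is therefore at most $2v^2-3d^2/8\le0$.

Hence $\exp(\lambda\sum I-\sum d^2\chi)$ is a supermartingale, and $\sum d^2\chi\le k$ by (2). By Markov's inequality, the total loss exceeds $(k+\ln(3/\delta))/\lambda=\varepsilon/3$ with probability at most $\delta/3$. So Step 1 is $(\varepsilon/3,\delta/3)$-DP.

The remaining releases have the following sensitivities: $2\Lambda N\sqrt M/n$ for $z'$, $2\|F\|_\infty/n$ for $u$, $2/m$ for $z$, and $2\|\psi\|_\infty/m$ for $\hat U$. The stated noise makes each of the first two $(\varepsilon/3,\delta/3)$-DP and each of the last two $(\varepsilon/2,\delta/2)$-DP. Composition finishes the proof. □

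**Theorem 3.** *With probability at least $0.99$, $|\hat U-U|=O(\mathcal L^2\Lambda)$.*

*Proof.* At most $2|Y|t_0$ bits are drawn. Except with probability $0.001$, every 1 has $c_g>3$ and every 0 has $c_g<2\tau+3$. In that case, by (1), each update lowers $\mathrm{KL}(p\|\mu)$ by
$$p(g)-\ln\mu(e^g)\ge(p-\mu)(g)-\mu(g^2)>1/N.$$
The divergence starts at most at $\ln|X|$, so there are fewer than $t_0$ updates. The last iteration thus has only zeros, which gives
$$|(p-\mu)(R(\cdot,y))|\le(2\tau+3)\Lambda\quad\text{for all }y.\tag{3}$$

The point $\nu(b)$ is the projection of $z$ onto a convex set containing $q(b)$. Hence, with probability at least $0.999$,
$$\|(q-\nu)(b)\|^2\le\langle\xi,(\nu-q)(b)\rangle\le2\max_y|\langle\xi,b_y\rangle|=O(\mathcal L/M).\tag{4}$$

Next, $\psi(y)-p(F(\cdot,y))=\langle\xi',b_y\rangle-(p-\mu)(R(\cdot,y))$. Apart from the two Laplace variables, the error $\hat U-U$ therefore equals
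$$\langle\xi',(q-\nu)(b)\rangle-(p-\mu)^\top R\,(q-\nu).$$
Since $\xi'$ is independent of $\nu$, (4) bounds the first term by $O(\mathcal L\Lambda)$ with probability at least $0.999$. By (3), the second term is $O(\mathcal L^2\Lambda)$.

Finally, $\|\psi\|_\infty\le\|F\|_\infty+O(\mathcal L^2\Lambda+\mathcal L\Lambda\sqrt M)$ with probability at least $0.999$. So both Laplace variables are $O(\mathcal L^2\Lambda)$, again with probability at least $0.999$. □

## V. A Matching Lower Bound

We plant a weak correlation between the two datasets that moves $U$ but is invisible in the transcript. Bounding the effect of each document–query pair separately would lose a factor $\sqrt M$. We avoid this loss by adding independent *cover* records, and expressing the effect of the correlation as one expectation over them.

### A. Preliminaries

We first pass to *signed* records $(x,s)$ and $(y,t)$, with $s,t\in\{\pm1\}$. For multisets $S$ and $T$ of signed records, let
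$$Z(S,T)=\sum_{(x,s)\in S}\ \sum_{(y,t)\in T}st\,F(x,y).$$

**Lemma 2.** *Suppose an $(\varepsilon,\delta)$-DP protocol has error $\alpha$. Then $\|F\|_\infty\le4M\alpha$. Moreover, there is a $(4,11/N^3)$-DP protocol on signed multisets of all sizes that estimates $Z$ within $16\alpha NM$, with probability at least $0.96$, whenever $|S|\le N$ and $|T|\le M$.*

*Proof.* Let $j=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Groups of $j$ records enjoy $(1,e\delta/\varepsilon)$-DP, and $e\delta/\varepsilon\le e/N^3\le e/8$.

Choose $x,y$ with $|F(x,y)|=\|F\|_\infty$. Give the owner $n$ copies of $x$. Give the querier either $0$ or $j$ copies of $y$, padded with nulls. The two values of $U$ differ by at least $\|F\|_\infty/(2M)$. If this exceeded $2\alpha$, privacy would give $0.99\le0.01e+e/8$, which is false.

For the second claim, a party whose set is too large uses the empty set instead. Each party separates its records by sign, repeats each record $j$ times and pads with nulls. They run the protocol on the four sign combinations and combine the results. The error is at most $4\alpha nm/j^2\le16\alpha NM$. Replacing a signed record changes at most one group in each run, so composition gives the privacy bound. □

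The next lemma extracts the correlation to be planted. It has a dense weak part $D$ and a sparse part $V$. Given $\mu$ and $\nu$, let $\|W\|_{\rm op}$ be the norm of the operator $g\mapsto\mathbb E_{y\sim\nu}W(\cdot,y)g(y)$ from $L^2(\nu)$ to $L^2(\mu)$.

We use the following consequence of semidefinite duality [21]. Let $\gamma_2^*$ be the norm dual to $\gamma_2$. For every matrix $Q$ there are distributions $\mu_1,\nu_1$ such that, for all $f$ and $g$,
$$|f^\top Qg|\le\gamma_2^*(Q)\,\|f\|_{L^2(\mu_1)}\|g\|_{L^2(\nu_1)}.\tag{5}$$

**Lemma 3.** *There are distributions $\mu,\nu$ and a kernel $W=D+V$ on their supports such that:*

- *(a) $\mathbb E_{\mu\times\nu}[FW]=\kappa$;*
- *(b) $\|W\|_{\rm op}\le4/(N\sqrt M)$;*
- *(c) $|D|\le1$, and every row and column of $D$ has mean square at most $16/N$;*
- *(d) every row and column of $V$ has mean absolute value at most $20/N$.*

*In particular, $\mathbb E|W|\le24/\sqrt N$ and $\|D\|_{\rm op}\le24/N$.*

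*Proof.* Let $\mu_0,\nu_0$ attain the maximum in Definition 2. Then $\kappa$ is the norm of $F$ with respect to the unit ball
$$\{G+R:\ \gamma_2(G)\le N\sqrt M,\ \|R\|_{\mu_0,\nu_0}\le\sqrt N,\ \|R\|_\infty\le N\}.$$
So there is a matrix $Q$ with $\langle Q,F\rangle=\kappa$ whose inner product with each element of this ball is at most 1. Taking $R=0$ gives $\gamma_2^*(Q)\le1/(N\sqrt M)$.

Now take $G=0$. The support function of an intersection is the infimal convolution of the two support functions. Hence $Q=Q_1+Q_2$, where $Q_2$ is supported on the support of $\mu_0\times\nu_0$ and
$$\sum_{x,y}|Q_1|\le\frac1N,\qquad\sum_{x,y}\frac{Q_2^2}{\mu_0\nu_0}\le\frac1N.$$
Take $\mu_1$ from (5), and put $\mu_2(x)=N\sum_y|Q_1|$ and $\mu_3(x)=N\sum_yQ_2^2/(\mu_0\nu_0)$. Each has total mass at most 1. Choose a distribution $\mu\ge(\mu_0+\mu_1+\mu_2+\mu_3)/4$, and choose $\nu$ likewise.

Let $W=Q/(\mu\nu)$. Then (a) holds, and (b) follows from (5). Since $\mu^2\ge\mu_0\mu_3/4$, row $x$ of $Q_2/(\mu\nu)$ has mean square
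$$\sum_y\frac{Q_2^2}{\mu^2\nu}\le\frac{4\mu_0(x)\mu_3(x)}{N\mu(x)^2}\le\frac{16}N.$$
Each row of $Q_1/(\mu\nu)$ has mean absolute value at most $4/N$. The same bounds hold for columns.

Let $D$ keep the entries of $Q_2/(\mu\nu)$ of magnitude at most 1, and put $V=W-D$. The discarded entries are at most their squares in magnitude. This gives (c) and (d). The last claim follows from Cauchy–Schwarz and from Schur's test, which gives $\|V\|_{\rm op}\le20/N$. □

### B. What a Private Transcript Reveals

**Lemma 4.** *Run a $(4,\delta_0)$-DP protocol on independent records $x_1,\dots,x_k\sim\mu$ and $y_1,\dots,y_l\sim\nu$. Let $W$ be any kernel with $\mathbb E_{\mu\times\nu}W=0$, and put $\sigma=\|W\|_{\rm op}$ and $H=\sum_{i,j}W(x_i,y_j)$. Then*
$$\mathbb E\big|\mathbb E[H\mid\pi]\big|\le C\Big(\sigma\sqrt{kl(k+l)}+\sqrt{\delta_0}\,kl\,\mathbb E|W|\Big).$$

*Proof.* We may assume $\delta_0\le1$. The proof compares $\mathbb E[H\mid\pi]^2$ with the conditional mean of
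$$J=\sum_{i\ne i',\,j\ne j'}W(x_i,y_j)W(x_{i'},y_{j'}),$$
and uses $\mathbb EJ=0$.

*Removing exposed records.* Put $K=2e^4$ and $\rho_i=\Pr[\pi\mid x_{\le i}]/\Pr[\pi\mid x_{<i}]$. By Bayes' rule, $\rho_i$ is the density of $x_i$ given $(\pi,x_{<i})$ with respect to $\mu$. Call $x_i$ *exposed* if $\rho_i>K$, and define exposure of $y_j$ in the same way.

For fixed $x_{\le i}$, privacy gives
$$\Pr[\rho_i>K\mid x_{\le i}]\le\tfrac12\Pr[\rho_i>K\mid x_{\le i}]+\delta_0.$$
So this probability is at most $2\delta_0$. By group privacy, it remains $O(\delta_0)$ when up to three further records are fixed.

Let $\tilde H$ and $\tilde J$ omit all terms that involve an exposed record. Conditioning each term on its own records gives
$$\mathbb E|H-\tilde H|\le C\delta_0\,kl\,\mathbb E|W|,\qquad|\mathbb E\tilde J|\le C\delta_0\,(kl\,\mathbb E|W|)^2.\tag{6}$$

*The posterior of one party.* Fix $\pi$. Until the last paragraph, all expectations are conditional on it. The probability of a transcript is a product of one factor per party, so the two inputs remain independent.

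Let $\mathbf x_i=e_{x_i}/\sqrt{\mu(x_i)}$, where $e_x$ is a standard basis vector, and set $\mathbf x_i=0$ if $x_i$ is exposed. Put $\mathbf a_i=\mathbb E[\mathbf x_i\mid x_{<i}]$. The density bound gives
$$\mathbb E[\mathbf x_i\mathbf x_i^\top\mid x_{<i}]\preceq KI,\qquad\|\mathbf a_i\|^2\le K.$$
Define
$$\mathbf u=\sum_i\mathbb E\mathbf x_i,\qquad A=\sum_{i\ne i'}\mathbb E[\mathbf x_i\mathbf x_{i'}^\top]-\mathbf u\mathbf u^\top.$$
Then $\|\mathbf u\|^2\le Kk^2$, and
$$A=\mathrm{Cov}\Big(\sum_i\mathbf x_i\Big)-\sum_i\mathbb E[\mathbf x_i\mathbf x_i^\top]\succeq-KkI.\tag{7}$$

Let $\mathbf s_i=\sum_{i'<i}(\mathbf x_{i'}-\mathbf a_{i'})$. Replacing the later vector of each pair by its conditional mean gives $A=P+E$, where
$$P=\mathrm{Cov}\Big(\sum_i\mathbf a_i\Big),\qquad E=\sum_i\mathbb E\big[\mathbf s_i\mathbf a_i^\top+\mathbf a_i\mathbf s_i^\top-\mathbf a_i\mathbf a_i^\top\big].$$
The $\mathbf s_i$ form a martingale, so $\mathbb E[\mathbf s_i\mathbf s_i^\top]\preceq KkI$. Cauchy–Schwarz, applied to each column, bounds the Frobenius norm:
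$$\|\mathbb E[\mathbf s_i\mathbf a_i^\top]\|_{\rm F}^2\le Kk\,\mathbb E\|\mathbf a_i\|^2\le K^2k.$$
Thus $P\succeq0$, $\operatorname{tr}P\le Kk^2$ and $\|E\|_{\rm F}\le3Kk^{3/2}$.

Write $A=A_+-A_-$ for the positive and negative parts. The matrix $A_+$ is the positive semidefinite matrix nearest to $A$, so $\|A_-\|_{\rm F}\le\|E\|_{\rm F}$. Together with (7), this gives
$$\|A_-\|\le Kk,\qquad\|A_-\|_{\rm F}\le3Kk^{3/2},\qquad\|A_+-P\|_{\rm F}\le6Kk^{3/2}.\tag{8}$$
Define $\mathbf v$ and $B$ for the querier in the same way. They satisfy the same bounds with $l$ in place of $k$.

*Combining the parties.* The matrix $\mathbf W=(\sqrt{\mu(x)}\,W(x,y)\sqrt{\nu(y)})_{x,y}$ has spectral norm $\sigma$. By independence, $\mathbb E\tilde H=\mathbf u^\top\mathbf W\mathbf v$ and
$$\mathbb E\tilde J=(\mathbf u^\top\mathbf W\mathbf v)^2+\mathbf u^\top\mathbf WB\mathbf W^\top\mathbf u+\mathbf v^\top\mathbf W^\top A\mathbf W\mathbf v+\operatorname{tr}(A\mathbf WB\mathbf W^\top).$$
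By (7), the two middle terms sum to at least $-K^2\sigma^2kl(k+l)$. The trace is at least
$$-\operatorname{tr}(A_+\mathbf WB_-\mathbf W^\top)-\operatorname{tr}(A_-\mathbf WB_+\mathbf W^\top).$$
By (8),
$$\operatorname{tr}(A_+\mathbf WB_-\mathbf W^\top)\le\sigma^2\big(\operatorname{tr}P\cdot\|B_-\|+\|A_+-P\|_{\rm F}\|B_-\|_{\rm F}\big)\le C\sigma^2kl(k+l).$$
The other term is symmetric.

We have shown that $\mathbb E[\tilde H\mid\pi]^2\le\mathbb E[\tilde J\mid\pi]+C\sigma^2kl(k+l)$ for every $\pi$. Averaging over $\pi$ and applying (6) proves the lemma. □

### C. The Hard Inputs

We use standard facts about a Poisson process $\Omega$ with intensity $\lambda$ on a finite set [22].

- Mecke's formula states that $\mathbb E\sum_{z\in\Omega}f(z,\Omega)=\sum_z\lambda(z)\,\mathbb Ef(z,\Omega+z)$.
- If $\lambda$ depends linearly on $\theta$ and has constant total mass, then $\frac{d}{d\theta}\mathbb Ef(\Omega)=\sum_z\dot\lambda(z)\,\mathbb Ef(\Omega+z)$ for bounded $f$.
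- Changing $\lambda$ to $\lambda'$ changes the law of $\Omega$ by at most $\|\lambda-\lambda'\|_1$ in total variation.

Let $\ell=\lceil C_1\ln N\rceil$ for a large constant $C_1$. Bernstein's inequality states that $|P'(0)|\le\ell\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $\ell$. By duality and Carathéodory's theorem, there is a finitely supported function $\beta$ on $[-1,1]$ such that, for all these polynomials,
$$\sum_\zeta\beta(\zeta)P(\zeta)=P'(0),\qquad\|\beta\|:=\sum_\zeta|\beta(\zeta)|\le\ell.\tag{9}$$
After antisymmetrizing, we may assume that $\beta$ is odd. Taking $P(\zeta)=\zeta$ shows that $\|\beta\|\ge1$.

Take $\mu,\nu,D,V$ from Lemma 3, and put
$$n_0=N/100,\qquad m_0=M/100,\qquad\omega=\frac{n_0m_0}{\ell\|\beta\|}.$$
For $\theta\in[-1,1]$, let $\Omega$ consist of the following independent Poisson processes.

- **Seeds** $(x,s,\zeta)$, with intensity $n_0\mu(x)\big(|\beta(\zeta)|+\theta s\beta(\zeta)\big)/(2\|\beta\|)$. Each adds $(x,s)$ to $S$.
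- **Pairs** $(x,s,y,t)$, with intensity $\omega\mu(x)\nu(y)\big(|V(x,y)|+\theta stV(x,y)\big)/4$. Each adds $(x,s)$ to $S$ and $(y,t)$ to $T$.
- **Cover documents** $(x,s)$, with intensity $n_0\mu(x)/2$, and **cover queries** $(y,t)$, with intensity $m_0\nu(y)/2$. They are added to $S$ and $T$ respectively.

Given $\Omega$, define
$$h(y)=\frac1\ell\sum_{\text{seeds}}\zeta D(x,y),$$
and let $\bar h$ be $h$ clipped to $[-1/2,1/2]$. Finally, add to $T$ a Poisson process of **tilted queries** $(y,t)$ with intensity $m_0\nu(y)(1+t\bar h(y))/2$.

The seeds have total rate $n_0$. By Lemma 3(d), the pairs have total rate at most $m_0$. So $\mathbb E|S|\le3n_0$ and $\mathbb E|T|\le3m_0$.

Once the sign $s$ is ignored, $\zeta$ is symmetric and independent of $x$. Lemma 3(c) then gives $\mathbb Ee^{\pm\ell h(y)}\le e^{16n_0/N}\le2$. Hence, for every $y$,
$$\Pr[|h(y)|>1/4]\le4e^{-\ell/4},\qquad\mathbb E(h(y)-\bar h(y))^2\le4e^{-\ell/4}.\tag{10}$$
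The second bound uses $h^2\le e^{\ell|h|-\ell/4}$ for $|h|>1/2$.

### D. Theoretical Analysis on Signal and Leakage

**Lemma 5.** *For every $\theta$, $\ \mathbb E_\theta|Z-\theta\omega\kappa|\le CN\|F\|_\infty$.*

*Proof.* Scale so that $\|F\|_\infty=1$, and let $f(y)=\sum_{(x,s)\in S}sF(x,y)$. The set $S$ is a Poisson process with uniform signs, so $\mathbb Ef(y)^2\le3n_0$.

Given $\Omega$, the tilted queries contribute to $Z$ a term with mean $m_0\nu(\bar hf)$ and variance $m_0\nu(f^2)$. Replace this term by $m_0\nu(hf)$, and call the result $Z'$. By (10),
$$\mathbb E|Z-Z'|\le\sqrt{3n_0m_0}+2m_0\sqrt{3n_0}\,e^{-\ell/8}=O(N).$$

We can write $Z'=\sum_{z,z'\in\Omega}\Phi(z,z')$ with $\Phi(z,z')=u_z^\top Fv_{z'}$, as follows.

- Let $u_z=se_x$ if $z$ adds $(x,s)$ to $S$, and $u_z=0$ otherwise.
- Let $v_z=te_y$ for a pair or a cover query, and $v_z=0$ for a cover document.
- For a seed, let $v_z(y)=(m_0\zeta/\ell)\,\nu(y)D(x,y)$.

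Let $\lambda$ be the intensity of $\Omega$. Because $\beta$ is odd and the individual signs are uniform, $\int u_z\,d\lambda=0$ and $\int v_z\,d\lambda=0$.

By (9) and Lemma 3(a), the terms with $z=z'$ have total mean
$$\int\Phi(z,z)\,d\lambda=\theta\omega\,\mathbb E[FD]+\theta\omega\,\mathbb E[FV]=\theta\omega\kappa.$$
Their variance is $\int\Phi(z,z)^2d\lambda\le16n_0m_0^2/N+m_0=O(N^2)$.

By Mecke's formula, the remaining terms have total mean zero and second moment at most $2\iint\Phi^2\,d\lambda\,d\lambda$. For a fixed $z$ with $u_z\neq0$, the integral over $z'$ is at most $n_0m_0^2\|D\|_{\rm op}^2+2m_0=O(N)$. These $z$ have total mass at most $3n_0$. So this second moment is also $O(N^2)$. □

**Lemma 6.** *Let $\Psi(S,T)$ be the probability that the protocol of Lemma 2 outputs a positive number. If $C_1$ is large enough, then $\big|\frac d{d\theta}\mathbb E_\theta\Psi\big|\le1/4$ for all $\theta\in(-1,1)$.*

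*Proof.* Define
$$\Delta(x,y)=\frac14\sum_{s,t}st\ \mathbb E_\theta\Psi\big(S+(x,s),\,T+(y,t)\big).$$
Apply the derivative formula to $\mathbb E[\Psi\mid\Omega]$. Only the pairs and the seeds depend on $\theta$. The pairs contribute exactly $\omega\,\mathbb E_{\mu\times\nu}[V\Delta]$.

*The seeds.* Here $\dot\lambda=n_0\mu(x)s\beta(\zeta)/(2\|\beta\|)$, which has total absolute mass $n_0$. Adding a seed adds $(x,s)$ to $S$. It also changes $\bar h$ to the clipped value of $h+\zeta D(x,\cdot)/\ell$.

Use the tilt $\bar h+\zeta D(x,\cdot)/\ell$ instead. The two tilts agree where $|h|\le1/4$ and differ by at most 1 elsewhere. By (10), this changes the derivative by at most $4n_0m_0e^{-\ell/4}$.

Let $\lambda_1$ be the original intensity of the tilted queries, given $\Omega$. The new tilt multiplies their law by
$$\prod_{(y,t)}\big(1+\zeta r(y,t)\big),\qquad r(y,t)=\frac{tD(x,y)}{\ell\,(1+t\bar h(y))},$$
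where the product runs over the tilted queries. We have $\int r\,d\lambda_1=0$ and $\int r^2d\lambda_1\le32m_0/(N\ell^2)\le1/4$.

The product of two such ratios, at $\zeta$ and $\zeta'$, has mean $\exp(\zeta\zeta'\int r^2d\lambda_1)$. So the coefficient of $\zeta^j$ in the ratio has second moment at most $4^{-j}/j!$. The resulting expectation of $\Psi$ is therefore a power series in $\zeta$ whose $j$-th coefficient has magnitude at most $2^{-j}$.

By (9), summing against $\beta$ extracts the linear coefficient, up to an error $\|\beta\|2^{-\ell}$. By Mecke's formula, that coefficient is
$$\sum_{y,t}\frac{m_0\nu(y)\,tD(x,y)}{2\ell}\ \mathbb E_\theta\Psi\big(S+(x,s),\,T+(y,t)\big).$$
Summing over $x$ and $s$, the seeds contribute $\omega\,\mathbb E_{\mu\times\nu}[D\Delta]$, up to the errors above. The same $\Delta$ appears for seeds and pairs, so
$$\frac d{d\theta}\mathbb E_\theta\Psi=\omega\,\mathbb E_{\mu\times\nu}[W\Delta]+O(N^2e^{-\ell/4}).\tag{11}$$

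*The cover.* Let $H$ be the sum of $stW(x,y)$ over all cover documents $(x,s)$ and cover queries $(y,t)$. Two applications of Mecke's formula give
$$n_0m_0\,\mathbb E_{\mu\times\nu}[W\Delta]=\mathbb E_\theta[\Psi H].$$

Condition on all other records, and on the numbers $k$ and $l$ of cover documents and queries. The cover records are then independent, and the protocol is $(4,11/N^3)$-DP in them. The signed kernel $stW$ has mean zero and the same operator norm and mean absolute value as $W$.

Apply Lemma 4 and average over $k$ and $l$. By Lemma 3,
$$|\mathbb E_\theta[\Psi H]|\le C\left(\frac4{N\sqrt M}\cdot N\sqrt M+N^{-3/2}\cdot NM\cdot\frac{24}{\sqrt N}\right)=O(1).$$
So (11) is $O(1/\ell+N^2e^{-\ell/4})$. This is at most $1/4$ when $C_1$ is large. □

**Theorem 4.** *Under the assumptions of Theorem 1, $\alpha(F)\ge c\Lambda/\ln^2N$.*

*Proof.* Take a protocol with error $\alpha$, and let $C$ be the constant of Lemma 5. Suppose that $\omega\kappa>16\alpha NM+10CN\|F\|_\infty$.

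By Markov's inequality, $|Z-\theta\omega\kappa|\le10CN\|F\|_\infty$ fails with probability at most $0.1$. The size conditions of Lemma 2 fail with probability at most $0.06$. When they hold, the signed protocol errs with probability at most $0.04$.

Hence $\mathbb E_1\Psi\ge0.8$ and $\mathbb E_{-1}\Psi\le0.2$. This contradicts Lemma 6, which bounds their difference by $1/2$.

Therefore $\omega\kappa\le16\alpha NM+10CN\|F\|_\infty$. Since $\omega\ge NM/(10^4\ell^2)$ and $\|F\|_\infty\le4M\alpha$, we obtain $\Lambda=O(\ell^2\alpha)$. □

## VI. Evaluations on Concrete Kernels

The assumptions of Theorem 1 apply throughout this section.

### A. When Encryption Is Unnecessary

**Corollary 1.** *The curator's error $\tilde O(\|F\|_\infty/M)$ is attainable by a two-party protocol if and only if $\kappa(F)=\tilde O(\|F\|_\infty/M)$. Each of the following conditions suffices:*

- *$\gamma_2(F)=\tilde O(\|F\|_\infty N/\sqrt M)$;*
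- *$\operatorname{rank}F\le N^2/M$;*
- *$N\ge M^2$.*

*Proof.* The equivalence is Theorem 1. Taking $R=0$ gives $\kappa\le\gamma_2(F)/(N\sqrt M)$, and $\gamma_2(F)\le\|F\|_\infty\sqrt{\operatorname{rank}F}$ by [24]. Taking $G=0$ gives $\kappa\le\|F\|_\infty/\sqrt N$. □

The first condition covers the equality kernel, which underlies join sizes. It also covers the comparison kernel, which underlies the AUC. Their factorization norms are at most logarithmic in the domain size [7].

### B. Term Statistics

Let $Y$ be a vocabulary of at least $L$ terms, and let each document contain at most $L$ distinct terms. Here $\log|X|$ is large, but Step 1 can be skipped.

**Corollary 2.** *Put $\Lambda'=1/M+\sqrt L/(N\sqrt M)$.*

1. *If $F(x,y)\in[0,1]$ vanishes whenever term $y$ is absent from document $x$, then $\alpha(F)=O(\Lambda'\ln(n|Y|/\delta))$.*
2. *If $X$ contains all documents with at most $L$ terms, $F(x,y)=\mathbb 1[y\in x]$ and $L\le NM$, then $\alpha(F)=\Omega(\Lambda'/\ln^2N)$.*

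*Proof.* For part 1, take $R=0$, $a_x=F(x,\cdot)$, $b_y=e_y$ and any fixed $\mu$. Run Steps 2–4 with $\Lambda'$ in place of $\Lambda$ and $\ln(n|Y|/\delta)$ in place of $\mathcal L$. The proofs of Theorems 2 and 3 apply. The terms involving $R$ vanish, so only one logarithmic factor remains.

For part 2, let $\mathsf H$ be the Sylvester–Hadamard matrix of order $d$, where $L/2<d\le L$. Use $d$ terms, and the $d$ documents given by the positive entries of the rows of $\mathsf H$. Let $\mu$ and $\nu$ be uniform on them. There $F=(1+\mathsf H)/2$, so $\mathbb E[F\mathsf H]\ge1/2$.

For every split, $\mathbb E[G\mathsf H]\le\gamma_2(G)/\sqrt d$ and $\mathbb E[R\mathsf H]\le\|R\|_{\mu,\nu}$. Hence
$$\tfrac12\le\kappa\big(N\sqrt M/\sqrt d+\sqrt N\big).\tag{12}$$
Since $d\le NM$, this gives $\kappa\ge\sqrt d/(4N\sqrt M)$. Theorem 4 completes the proof. □

Inequality (12) also holds for the kernel $\mathsf H$ itself, for every order $d$ that is a power of two. It is matched by the two trivial splits, since $\gamma_2(\mathsf H)\le\sqrt d$. Table I collects the resulting rates.

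**TABLE I: Optimal error for kernels with $\|F\|_\infty=1$, up to logarithmic factors**

| Kernel | Trusted curator | Two parties, no encryption |
|---|---|---|
| Equality, comparison, or rank at most $N^2/M$ | $1/M$ | $1/M$ |
| Term presence, $L\le NM$ | $1/M$ | $1/M+\sqrt L/(N\sqrt M)$ |
| Sylvester–Hadamard of order $d$ | $1/M$ | $1/M+\min\{\sqrt d/(N\sqrt M),\,1/\sqrt N\}$ |

In particular, for $n=m$, every rate $N^{-a}$ with $1/2\le a\le1$ is optimal for some family of kernels.

## VII. Conclusion

For every kernel on finite domains, the splitting norm determines the error of computing its cross-partitioned average under information-theoretic two-party approximate privacy. The characterization holds up to polylogarithmic factors in the parameter range of Theorem 1, and four messages attain it.

The theorem concerns one average at a time, and its upper bound depends logarithmically on the domain sizes. We do not claim that $\Lambda(F)$ can be computed efficiently. Corresponding characterizations for pure privacy, for a growing number of silos and for many simultaneous statistics remain open.

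## References

[1] Y. Wang, Y. Tong, D. Shi, and K. Xu, "An efficient approach for cross-silo federated learning to rank," in *ICDE*, 2021.

[2] I. Mironov, O. Pandey, O. Reingold, and S. Vadhan, "Computational differential privacy," in *CRYPTO*, 2009.

[3] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *FOCS*, 2010.

[4] L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi, "On distributed differential privacy and counting distinct elements," in *ITCS*, 2021.

[5] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia, "On the complexity of two-party differential privacy," in *STOC*, 2022.

[6] M. Haghifam, K. K. Patel, A. Blum, G. Fanti, and J. Ziani, "Should we combine our data? Algorithms and limits for privately assessing data sharing," arXiv:2611.03599, 2026.

[7] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon, "On computing pairwise statistics with local differential privacy," in *NeurIPS*, 2023.

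[8] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson, "The communication complexity of distributed estimation," arXiv:2511.21015, 2025.

[9] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *STOC*, 2013.

[10] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *STOC*, 2020.

[11] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS*, 2010.

[12] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva, "PREM: Privately answering statistical queries with relative error," arXiv:2502.14809, 2025.

[13] H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," in *COLT*, 2021.

[14] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," in *NeurIPS*, 2021.

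[15] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," in *NeurIPS*, 2023.

[16] M. A. Benstaali, H. Louafi, and N. Bessah, "A Bernstein-type variance-adaptive PMW mechanism for DP query release," arXiv:2611.33045, 2026.

[17] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *STOC*, 2019.

[18] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *CRYPTO*, 2019.

[19] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[20] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[21] T. Lee, A. Shraibman, and R. Špalek, "A direct product theorem for discrepancy," in *CCC*, 2008.

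[22] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[23] Q. Sinh and J. Ramon, "Accurate, private, secure, federated U-statistics with higher degree," arXiv:2603.01986, 2026.

[24] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, "Complexity measures of sign matrices," *Combinatorica*, vol. 27, no. 4, 2007.
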